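# Solving Discounted Stochastic Two-Player Games with Optimal Time and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many generative-model samples are needed to solve a discounted turn-based zero-sum stochastic game. With $S$ states, $A$ actions and horizon $\beta=(1-\gamma)^{-1}$, an $\epsilon$-optimal strategy can be found with probability $1-\delta$ from $O(SA\beta^3\epsilon^{-2}\log(S/\delta))$ samples, at every accuracy. We prove a matching lower bound. For $\epsilon\le\beta^{0.49}$, the same bound holds for the running time, in $O(SA)$ space. This improves the theorem of Sidford, Wang, Yang and Ye, which loses polylogarithmic factors and requires $\epsilon<1$, and the later sample bound of Cui and Yang.

We also show that space $O(S\beta)$, independent of the number of actions, suffices if $\log(S/\delta)$ is replaced by $\log(S\beta/\delta)$. In the leading term of each bound, one factor of $\beta$ improves to the span of the game's value, which the algorithms need not know.

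## 1 Introduction

A turn-based stochastic game [Sha53] is a Markov decision process (MDP) whose states are divided between a maximizing and a minimizing player. We study how to find near-optimal strategies for both players when the transition law can only be sampled.

Sidford, Wang, Yang and Ye [SWYY20] solved this problem for $\epsilon<1$ with $\widetilde O(SA\beta^3\epsilon^{-2})$ samples and time and $O(SA)$ space. Cui and Yang [CY21] obtained $O(SA\beta^3\epsilon^{-2}\log(SA\beta/(\delta\epsilon)))$ samples at every accuracy by solving a stored empirical game. Both methods sample all state-action pairs equally and store something for each pair. Equal sampling forces a factor $\log(SA/\delta)$, even for MDPs [ZC26].

The direct ways of doing better run into difficulties. In a bandit problem, adaptive elimination removes the factor $\log A$ [EMM06]. In a game, however, the ranking of the actions depends on an unknown value vector. Moreover, the output must withstand a best response that depends on the samples and may use eliminated actions. As for space, one can discard the table of action values and re-estimate it in each iteration, but this multiplies the number of samples by $\beta$. We therefore ask:

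*What is the exact order of the time and sample complexity of stochastic games, and must an efficient algorithm store a number for every action?*

We settle the sample complexity at every accuracy, and the time complexity for $\epsilon$ almost up to $\sqrt\beta$. We also show that the table is unnecessary.

### 1.1 The Model

A game has states $\mathcal S=\mathcal S_{\min}\sqcup\mathcal S_{\max}$, actions $\mathcal A$, known rewards $r(s,a)\in[0,1]$, unknown transitions $P(\cdot\mid s,a)$ and a discount factor $\gamma\in(0,1)$. The owner of the current state chooses the action. We write $S=|\mathcal S|$, $A=|\mathcal A|$, $N=SA$ and $\beta=(1-\gamma)^{-1}$.

A *strategy* $\sigma=(\pi_{\min},\pi_{\max})$ assigns an action to every state. Let $v^{\pi_{\min}}$ be the vector of expected discounted rewards when $\pi_{\min}$ meets a best response, and define $v^{\pi_{\max}}$ likewise. The value $v^*$ of the game satisfies $v^{\pi_{\max}}\le v^*\le v^{\pi_{\min}}$. The strategy is *$\epsilon$-optimal* if neither player can gain more than $\epsilon$, from any state, by deviating. Our algorithms ensure the stronger condition $v^{\pi_{\min}}-v^{\pi_{\max}}\le\epsilon$.

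A *generative model* returns an independent sample from $P(\cdot\mid s,a)$ for any pair we choose. Samples, uniform random draws and elementary real operations take unit time. Space is the number of stored scalars, with the rewards treated as read-only input. An algorithm *solves the game* within given resources if, with probability at least $1-\delta$, it both stays within them and returns an $\epsilon$-optimal strategy.

### 1.2 Our Results

Let $\operatorname{sp}(v)=\max_s v(s)-\min_s v(s)$ and $B=1+\operatorname{sp}(v^*)\le2\beta$. The algorithms are not given $B$. Throughout, $\epsilon\in(0,\beta]$ and $\delta\in(0,1/2]$.

**Theorem 1.1 (Main Theorem).** *Let*
$$Z=\frac{SA(B+\epsilon)\beta^2}{\epsilon^2}\log\frac S\delta\;\le\;\frac{3SA\beta^3}{\epsilon^2}\log\frac S\delta .$$

*(a) The game can be solved with $O(Z)$ samples, in time polynomial in $S,A,\beta,1/\epsilon$ and $\log(1/\delta)$.*

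*(b) For every fixed $\alpha>0$, it can be solved with $O(Z+SA\beta^{2+\alpha}\log(S/\delta))$ samples and time, in space $O(SA)$. For $\epsilon\le\beta^{(1-\alpha)/2}$ this bound is $O(SA\beta^3\epsilon^{-2}\log(S/\delta))$.*

**Theorem 1.2 (Small space).** *Let $A_0=\min\{A,\beta\}$ and $\delta\ge e^{-SA}$. The game can be solved in space $O(SA_0)$, with samples and time*
$$O\Big(SA\Big[\frac{B\beta^2}{\epsilon^2}+\beta^2\log^{14}(2\beta)\Big]\log\frac{SA_0}{\delta}\Big).$$

A standard testing argument shows that $Z$ has the right order.

**Theorem 1.3 (Lower bound).** *There is a constant $c>0$ such that the following holds whenever $S,A\ge2$, $16\le B_0\le\beta$, $\epsilon\le cB_0$ and $\delta\le c$. Solving all games with $\operatorname{sp}(v^*)\le B_0$ requires at least $cSAB_0\beta^2\epsilon^{-2}\log(S/\delta)$ samples.*

The table compares worst-case bounds, omitting the common factor $SA\beta^3\epsilon^{-2}$.

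| Result | Remaining factor | Range of $\epsilon$ | Time | Space |
|---|---|---|---|---|
| [SWYY20] | $\operatorname{polylog}\frac{SA\beta}{\delta\epsilon}$ | $(0,1)$ | same as samples | $O(SA)$ |
| [CY21] | $\log\frac{SA\beta}{\delta\epsilon}$ | $(0,\beta]$ | polynomial | empirical model |
| Theorem 1.1(a) | $\log\frac S\delta$ | $(0,\beta]$ | polynomial | empirical model |
| Theorem 1.1(b) | $\log\frac S\delta$ | $(0,\beta^{0.49}]$ | same as samples | $O(SA)$ |
| Theorem 1.2 | $\log\frac{SA_0}\delta$ | $(0,\beta^{0.49}]$ | same as samples | $O(SA_0)$ |

The dependence on the span also yields a bound for undiscounted games.

**Corollary 1.4 (Mean payoff).** *Suppose that $\rho\in\mathbb R$ and $h\in\mathbb R^{\mathcal S}$ satisfy $\rho+h(s)=\max_a(r+Ph)(s,a)$ on $\mathcal S_{\max}$, and the same equation with $\min_a$ on $\mathcal S_{\min}$. Given $B_0\ge\max\{1,\operatorname{sp}(h)\}$ and $\epsilon\le1$, we can use $O(SAB_0\epsilon^{-2}\log(S/\delta))$ samples to find, with probability $1-\delta$, a strategy in which $\pi_{\min}$ holds the long-run average reward to at most $\rho+\epsilon$ and $\pi_{\max}$ secures at least $\rho-\epsilon$.*

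We do not obtain optimal time when the additive term of Theorem 1.1(b) dominates, and we do not claim that the space in Theorem 1.2 is optimal.

### 1.3 Notations and Preliminaries

**Notation.** The norm $\|\cdot\|$ is the maximum norm. Vector inequalities, squares and the addition of scalars are entrywise. The *cost* of a procedure bounds both its samples and its time. We put $Q[v]=r+\gamma Pv$, and $\operatorname{var}(v)(s,a)$ is the variance of $v(s')$ for $s'\sim P(\cdot\mid s,a)$.

**Gains.** Let $\chi(s)=1$ on $\mathcal S_{\max}$ and $\chi(s)=-1$ on $\mathcal S_{\min}$. The *gain* of a pair for its owner is
$$g_v(s,a)=\chi(s)\big(Q[v](s,a)-v(s)\big).$$

**Certificates.** A pair $(s,a)$ is *consistent* with $\pi_{\min}$ if $s\in\mathcal S_{\max}$ or $a=\pi_{\min}(s)$. A vector $w$ *certifies* $\pi_{\min}$ if $Q[w](s,a)\le w(s)$ for all consistent pairs. Since Bellman operators are monotone contractions, this implies $v^*\le v^{\pi_{\min}}\le w$. By the Bellman equation, $v^*$ certifies an optimal policy $\pi^*_{\min}$.

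**Symmetry.** Exchanging the players and replacing $r$ by $1-r$ and $v$ by $\beta-v$ turns each statement about one player into a statement about the other.

### 1.4 Previous Work

For MDPs, the rate $SA\beta^3\epsilon^{-2}$ goes back to [AMK13]. It was attained in nearly linear time in [SWWYY18], and [FYY19] proved an adaptive lower bound with the factor $\log(1/\delta)$. Zurek and Chen proved span-dependent bounds [ZC24]. They later showed that $\log(SA/\delta)$ is the exact factor under nonadaptive sampling [ZC26]. Our Proposition 4.9 applies their residual bracketing argument, a refinement of [AKY20], to games.

Our small-step iteration combines the monotone sequences of [SWWYY18, SWYY20] with the truncated steps and recursive estimates of Jin, Karmarkar, Sidford and Wang [JKSW24]. The latter work solves MDPs with an additive cost $\widetilde O(SA\beta^2)$. Chen, Lu and Zhang [CLZ26] remove that term from the sample complexity of MDPs, using space $O(SA\log(2\beta))$. They also express total variance through an explicit correction vector, as our Lemma 4.2 does.

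Several tools come from other areas. Algorithm 3 follows Clarkson's constraint sampling [Cla95], whose reach beyond linear programming is studied in [Hal07, GMRS08]. The decreasing thresholds in Lemma 4.6 are in the style of [GM16]. The sampling weights of Algorithm 2 are analogous to those of online row sampling [CMP16]. Best-arm identification with little memory is studied in [AW20]. Our lower bound combines the hypotheses of [MT04] with a two-state chain.

## 2 Technique Overview

**A local tolerance.** We allow each pair an error $b=\eta(1+\text{variance}/D)$, where $\eta\approx\epsilon/\beta$ and $D$ is roughly the span. About $D/\eta^2$ samples achieve this error. A quadratic change of the value vector turns Bellman inequalities that hold up to $b$ into exact ones, at a total price of $O(\beta\eta)$. This works pair by pair, so the presence of two players causes no difficulty.

**Storing the path instead of the table.** Value iteration with steps of size $\eta$ halves the error in $O(\beta)$ rounds. We store these $O(\beta)$ vectors. Estimating the gain of an action is expensive, but estimating how that gain has *changed* along the stored path is cheap. An action that was rejected earlier needs a new expensive test only when its gain is near a record high.

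We implement this by testing with probability proportional to the increase of a soft running maximum. These probabilities telescope. Each action therefore costs about as much as one test, and yet a gain cannot rise far above the threshold unnoticed. Only $O(S\beta)$ actions are ever accepted. A martingale argument charges the failure probability to these actions, rather than to all $SA$ pairs.

**Making only $S$ actions matter.** The method above gives the factor $\log(S\beta/\delta)$, and equal sampling gives $\log(SA/\delta)$. In the remaining case $A$ is much larger than $S/\delta$. There we define a very accurate empirical game, but draw its rows only when they are needed. A random subset of the actions receives a small bonus, so that few other actions come close to being greedy. An independent, cheap screening finds those few.

The screening has to preserve only the $S$ optimal actions of the empirical game. Once they are found, we recover that game's value to within $\eta$. It then satisfies the approximate Bellman inequalities for *every* action, including those whose rows were never drawn. This is what protects the output against every best response.

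## 3 Sample Complexity of Stochastic Games

This section describes the algorithms. They are analyzed in Section 4.

**Frames.** Each subroutine works in a *frame* $(\bar v,u,\eta,D)$, where
$$\bar v\in[0,\beta]^{\mathcal S},\qquad \|\bar v-v^*\|\le u\le\beta,\qquad 0<\eta\le u/(10^4\beta).$$
In a *narrow* frame $D=1+\operatorname{sp}(\bar v)+4u$. In a *wide* frame $D=1+\operatorname{sp}(\bar v)+4u+8u^2$. Define
$$\mathcal B=\{v:\|v-\bar v\|\le2u\},\qquad b_v=\eta\Big(1+\frac{\operatorname{var}(\gamma v)}D\Big),\qquad n=\frac D{\eta^2}.$$

**Tests.** We estimate $g_v$ and $b_v$ at a pair by replacing its row of $P$ with an empirical distribution. Call the results $\tilde g_v$ and $\tilde b_v$, and note that $\tilde b_v\ge\eta$.

For $h\ge1$ and $|\theta|\le10h$, the procedure $\mathrm{Test}(v,\theta,h,\zeta)$ takes $O((n/h^2+\beta)\log(1/\zeta))$ fresh samples and says yes if and only if $\tilde g_v\ge\theta\tilde b_v$. The answer is *correct* unless it is no while $g_v\ge(\theta+h)b_v$, or yes while $g_v\le(\theta-h)b_v$. Section 4.1 shows that it is correct with probability at least $1-\zeta$.

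**The small-space subroutine.** Let $R=2^J$ be the power of two in $[10^4\beta,\,2\cdot10^4\beta)$, and take a wide frame with $\eta=u/R$. In Algorithms 1 and 2, all tests use the fixed tolerance $b=b_{\bar v}$ in place of $b_v$. Put
$$\theta_s=-4\chi(s),\qquad L=\lceil8\ln(1+8SR/\delta)\rceil,\qquad \zeta^*=\frac{\delta}{8NRL},\qquad\kappa=2\ln R .$$

> **Algorithm 1 (Descend).** The input is a frame and a policy $\pi_{\min}$ certified by $v_0=\bar v$. Every state has an initially empty *cache* of actions. For $t=0,\dots,R-1$ and each state $s$:
>
> 1. If a cached action has a current gain estimate $\tilde g\ge\theta_s\tilde b$, select it.
> 2. Otherwise *scan* the uncached actions in index order, giving each up to $L$ independent runs of Algorithm 2. Stop at the first acceptance, and select and cache that action. Record the last index scanned.
> 3. If $s\in\mathcal S_{\max}$ and nothing was selected, set $v_{t+1}(s)=v_t(s)-\eta$. If $s\in\mathcal S_{\min}$ and $a$ was selected, do the same and set $\pi_{\min}(s)=a$. In all other cases set $v_{t+1}(s)=v_t(s)$.
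>
> Return $v_R$ and $\pi_{\min}$.

Write $g_t=g_{v_t}$. When a pair enters a cache, we estimate its gain and its tolerance $b$. After each round we update the gain by a fresh estimate of $g_{t+1}-g_t$. The *table version* of Algorithm 1 caches all pairs at the start, so it never scans.

For a given pair, let $F_t$ be the set of rounds before $t$ in which it was scanned. This set can be read off the recorded indices. For $\mu>0$ and a window length $k$, define
$$W_{t,k}(\mu)=\sum_{\tau\in F_t,\ \tau\ge t-k}e^{\kappa(g_\tau-g_t)/\mu},\qquad \phi_{t,k}(\mu)=\min\Big\{1,\ \frac1\kappa\ln\Big(1+\frac1{W_{t,k}(\mu)}\Big)\Big\},$$
with $\phi_{t,k}=1$ when the sum is empty. Let $k_j=R/2^j$ and $h_j=2^j(j+1)^3$.

> **Algorithm 2 (Trial of a pair in round $t$).**
>
> 1. Compute a fresh estimate $\mu\ge\eta$ of $b$ that lies in $[b/2,2b]$ with probability at least $1-1/R$. Draw $U$ uniformly from $[0,1]$.
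> 2. For stages $j=J,J-1,\dots,0$:
>    - Compute an estimate $\tilde\phi$ that is within a factor $2$ of $\phi_{t,k_j}(\mu)$ with probability at least $1-1/R$. Reject if $U>2\tilde\phi$.
>    - Reject if $\mathrm{Test}(v_t,\theta_s-h_j,h_j,4^{-j-2})$ says no.
> 3. Accept or reject by the procedure of Lemma 4.6, with parameter $\zeta^*$ and with $\mathrm{Test}(v_t,\theta_s,1,1/8)$ as its coin.

**Surrogate games.** A *surrogate* assigns to each pair a map $v\mapsto\hat Q[v](s,a)$ that is monotone and $\gamma$-Lipschitz on $\mathcal B$. Its gains are $\hat g_v(s,a)=\chi(s)(\hat Q[v](s,a)-v(s))$. For a set $\mathcal C$ of pairs that meets every state, define
$$\hat T_{\mathcal C}[v](s)=\operatorname{clip}_s\Big(v(s)+\chi(s)\max_{a:(s,a)\in\mathcal C}\hat g_v(s,a)\Big),$$
where $\operatorname{clip}_s$ projects onto $[\bar v(s)-2u,\bar v(s)+2u]$. The argument of the projection is a maximum or minimum of values $\hat Q[v](s,a)$, so $\hat T_{\mathcal C}$ is a monotone $\gamma$-contraction of $\mathcal B$.

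Let $v_{\mathcal C}$ be its fixed point. When $\mathcal C$ contains all pairs, we write $\hat T$ and $\hat v$. To *solve* $\mathcal C$ means to compute $v\in\mathcal B$ with $\|v-v_{\mathcal C}\|\le\eta/4$. This takes $O(\beta\log(u/\eta))$ iterations.

> **Algorithm 3 (Screen).** This is used when $A>(S/\delta)^{20}$. Put $\zeta=\delta/(40S^2)$.
>
> 1. *Mark* each pair independently with probability $A^{-1/2}$. Let $\mathcal C$ consist of the marked pairs and the first action of every state.
> 2. Use the surrogate $\hat Q[v]=r+\gamma\hat Pv+9\chi\,\hat b_v\mathbf 1[\text{marked}]$. Each row of $\hat P$ is the empirical distribution of $O(nS\log(N/\delta))$ samples, drawn only when its pair enters $\mathcal C$. Here $\hat b_v$ is $b_v$ computed from $\hat P$.
> 3. Repeat for $S$ rounds:
>    - Solve $\mathcal C$, obtaining $v$. *Skip* every state at which a pair in $\mathcal C$ has $\hat g_v>\eta$.
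>    - At the other states, give each pair outside $\mathcal C$ a *first test*. This is a version of $\mathrm{Test}(v,-3,1,\zeta)$ that reuses data between rounds (Section 4.4).
>    - If it says yes, run $\mathrm{Test}(v,-3,1,\zeta2^{-j})$ for $j=1,\dots,\lceil\log_2A\rceil$, stopping at the first no. If all say yes, add the pair to $\mathcal C$ at the end of the round.
> 4. Solve $\mathcal C$. Return the resulting $v$ and a strategy that maximizes $\hat g_v$ within $\mathcal C$.

**The Full Algorithms.** Theorem 1.2 repeats Algorithm 1 for each player, halving $u$ each time. Theorem 1.1(a) halves $u$ in narrow frames, using Algorithm 3 when $A$ is large and equal sampling otherwise. Theorem 1.1(b) uses Algorithm 1, followed by one run of Algorithm 3 when both $A$ and $\beta$ are large compared with $S$.

## 4 Proof of Main Results

We first relate local errors to the quality of a strategy. We then analyze the subroutines and combine them.

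### 4.1 Basic Estimates

In any frame we have $\eta\le10^{-4}$ and $n\ge\beta$, and every $v\in\mathcal B$ satisfies $\operatorname{sp}(v)\le\min\{D,5\beta\}$. For $v\in\mathcal B$ we also have $\operatorname{var}(\gamma v)\le2\operatorname{var}(\gamma\bar v)+8u^2$, and the same with $v$ and $\bar v$ exchanged. Hence, in a wide frame,
$$n\ge u^2/\eta^2,\qquad b_v\le2b_{\bar v},\qquad b_{\bar v}\le2b_v.\tag{1}$$

For a distribution $p$ and a number $|K|\le20$, consider the map
$$v\mapsto\gamma p^\top v+K\eta\big(1+\operatorname{var}_p(\gamma v)/D\big).\tag{2}$$
Its partial derivatives are $\gamma p(s')\big(1+2K\eta\gamma(v(s')-p^\top v)/D\big)$. On $\mathcal B$ they are nonnegative and sum to $\gamma$. So (2) is monotone and $\gamma$-Lipschitz there, and Algorithm 3 does use a surrogate. The same calculation gives $|b_v-b_w|\le2\eta\|v-w\|$ on $\mathcal B$.

**Lemma 4.1.** *Fix a pair, $v\in\mathcal B$, $h\ge1/2$ and $\zeta\le1/2$. With $O((n/h^2+\beta)\log(1/\zeta))$ samples, with probability at least $1-\zeta$,*
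$$|\tilde g_v-g_v|<hb_v/4,\qquad|\tilde b_v-b_v|\le b_v/100 .$$
*The second bound alone needs only $O(\beta\log(1/\zeta))$ samples. With $O(nS\log(S/\zeta))$ samples, both bounds hold with $h=1$ for all $v\in\mathcal B$ simultaneously.*

*Proof.* Let $p$ be the row and $\tilde p$ its empirical version from $m$ samples. For a fixed $f$, Bernstein's inequality gives, with probability at least $1-2e^{-\tau m}$,
$$|(\tilde p-p)^\top f|\le\sqrt{2\tau\,p^\top f^2}+\tau\|f\|.\tag{3}$$
Put $X=\gamma(v-p^\top v)$ and $\nu=b_v/\eta\ge1$. Then $p^\top X^2\le D\nu$ and $\|X\|^2\le5D\beta$.

Take $\tau=c/(n/h^2+\beta)$ for a small constant $c$. Then $\tau\le ch^2/n$ and $\tau\le ch/\sqrt{n\beta}$. So (3) gives $|\tilde p^\top X|=O(\sqrt c\,h\eta\sqrt\nu)$, which proves the first bound.

Using only $\tau\le c/\beta$, inequality (3) for $X$ and $X^2$ shows that $(\tilde p^\top X)^2$ and $|(\tilde p-p)^\top X^2|$ are both $O(\sqrt c\,D\nu)$. This proves the second bound.

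For the last claim, apply (3) with $\tau/S$ to the $S$ coordinate indicators. By Cauchy–Schwarz, (3) with $\tau$ then holds for every $f$. ∎

Thus $\mathrm{Test}$ is correct with probability at least $1-\zeta$. By (1), so is its version with the fixed tolerance $b$, whose total error is less than $hb/2+|\theta|b/100<hb$. A test needs $O(1)$ working space.

We use two standard martingale facts.

**(F1)** Let $\|v_{j+1}-v_j\|\le\eta$, where the vectors may be chosen adaptively. Estimate each of $k$ consecutive differences $g_{v_{j+1}}-g_{v_j}$ from $m$ fresh samples. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\zeta$ all partial sums have error $O(\eta\sqrt{k\log(1/\zeta)/m})$.

**(F2)** Let $X_i\in[0,1]$ be a finite adapted sequence with conditional means $m_i$. Each of the inequalities $\sum X_i\le2\sum m_i+\ln(1/\zeta)$ and $\sum m_i\le2\sum X_i+2\ln(1/\zeta)$ holds with probability at least $1-\zeta$. Indeed, $\exp\sum(X_i-2m_i)$ and $\exp\sum(m_i/2-X_i)$ are supermartingales.

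### 4.2 Approximate Bellman Inequalities Imply Good Strategies

**Lemma 4.2.** *Let $v\in\mathcal B$ and $1\le K\le20$. There is a vector $w$ with $v\le w\le v+30K\beta\eta$ and $b_w\le2b_v$ such that, for every pair,*
$$Q[v](s,a)\le v(s)+Kb_v(s,a)\quad\Longrightarrow\quad Q[w](s,a)+2Kb_v(s,a)\le w(s).$$

*Proof.* Put $M=\max_sv(s)$, $y=M-v$ and $\lambda=4K\eta/D$. Define
$$w=v-\lambda y^2+30K\beta\eta .$$
Since $0\le y\le\min\{D,5\beta\}$, we have $\lambda y^2\le20K\beta\eta$, which gives the bounds on $w$. Also $2\lambda y\le8K\eta\le0.016$. So $w$ is a $1.016$-Lipschitz function of $v$, applied entrywise, and hence $b_w\le2b_v$.

Fix a pair. Let $d=Q[v](s,a)-v(s)$ and $z=r(s,a)-(1-\gamma)M$. We have $|z|\le3$, because $M\in[-2\beta,3\beta]$. At this pair $\gamma Py=y(s)+z-d$, so
$$\gamma Py^2\ \ge\ \operatorname{var}(\gamma v)+(\gamma Py)^2\ \ge\ \operatorname{var}(\gamma v)+y(s)^2+2y(s)(z-d).$$
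If $d\le Kb_v$, it follows that
$$\begin{aligned}Q[w](s,a)-w(s)&=d-\lambda\big(\gamma Py^2-y(s)^2\big)-30K\eta\\&\le(1+2\lambda y(s))\,d+24K\eta-\lambda\operatorname{var}(\gamma v)-30K\eta\\&\le2Kb_v-4K\eta-\lambda\operatorname{var}(\gamma v)=-2Kb_v.\qquad∎\end{aligned}$$

Call an output $(v,\sigma)$ *accurate* if
$$v-601\beta\eta\le v^{\pi_{\max}}\le v^{\pi_{\min}}\le v+601\beta\eta .$$

**Lemma 4.3.** *There are $w^+,w^-\in\mathcal B$, depending only on the game and the frame, with the following property. Suppose a surrogate satisfies $|\hat Q[v]-Q[v]|\le18b_v$ for $v\in\{w^+,w^-,\hat v\}$. Then $\max_a\hat g_{\hat v}(s,a)=0$ for all $s$.*

*Moreover, suppose $\mathcal C$ contains such a maximizing action at every state. Then $v_{\mathcal C}=\hat v$, and solving $\mathcal C$ and maximizing $\hat g_v$ within $\mathcal C$ gives an accurate output.*

*Proof.* Let $w^+$ be the vector given by Lemma 4.2 for $v^*$ and $K=18$. It lies within $540\beta\eta<u$ of $v^*$, and hence in the interior of $\mathcal B$. On pairs consistent with $\pi^*_{\min}$,
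$$\hat Q[w^+]\le Q[w^+]+18b_{w^+}\le Q[w^+]+36b_{v^*}\le w^+(s).$$
Therefore $\hat T[w^+]\le w^+$, which gives $\hat v\le w^+$. Symmetry gives an interior vector $w^-\le\hat v$. So $\hat v$ is interior, the clipping is inactive at $\hat v$, and $\max_a\hat g_{\hat v}(s,a)=0$. It follows that $\hat v$ is the fixed point of $\hat T_{\mathcal C}$ for any $\mathcal C$ as in the statement.

The gains at the computed $v$ and at $\hat v$ differ by at most $\eta/2$. So the chosen strategy has $\hat g_{\hat v}(s,\sigma(s))\ge-\eta$. Consequently $Q[\hat v](s,a)\le\hat v(s)+20b_{\hat v}(s,a)$ on all pairs consistent with $\pi_{\min}$. Lemma 4.2 with $K=20$ yields a certificate for $\pi_{\min}$ that is at most $\hat v+600\beta\eta$. The other player is symmetric. ∎

### 4.3 Halving the Error in Small Space

**Proposition 4.4.** *With probability at least $1-\delta$, Algorithm 1 returns a vector $v_R\le v^*+u/2$ that certifies the returned policy, at cost*
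$$O\Big(\big(N+\log\tfrac1\delta\big)\,\bar n\,\log\tfrac{S\beta}\delta\Big),\qquad\text{where }\bar n=n+\beta^2\log^7(2\beta).$$
*It uses space $O(S\beta)$. The table version has the same guarantee, with cost $O(Nn\log(N/\delta))$ and space $O(N)$.*

Define the *score* of a pair by $x_t=g_t/b-\theta_s$. Steps 1 and 2 of Algorithm 1 are *valid* at $(s,t)$ if they select an action with $x_t>-1$, or select nothing while all actions at $s$ have $x_t<3$.

#### 4.3.1 Valid Selections Halve the Error

**Lemma 4.5.** *If all selections are valid, then $v_R$ certifies $\pi_{\min}$ and $v_R\le v^*+u/2$.*

*Proof.* All iterates lie in $\mathcal B$, since $R\eta=u$. A max-state is lowered only if all its actions have $g_t<-b$. A min-state is lowered only if its new action has $g_t>3b$. In both cases the consistent pairs satisfy
$$Q[v_{t+1}]\le Q[v_t]\le v_t(s)-\eta=v_{t+1}(s).$$
At the other states the certificate persists, because $v_{t+1}\le v_t$.

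Let $w\le v^*+210\beta\eta$ be the vector given by Lemma 4.2 for $v^*$ and $K=7$. By (1), $Q[w]+7b\le w(s)$ on pairs consistent with $\pi^*_{\min}$. Put $e_t=\|(v_t-w)_+\|$, so that $e_0\le u$.

Suppose $v_t(s)\ge w(s)+\gamma e_t$. Then those pairs satisfy $Q[v_t]+7b\le v_t(s)$. At a max-state all scores are therefore at most $-3$, and at a min-state some score is at least $3$. By validity, $s$ is lowered. Hence $e_{t+1}\le\max\{e_t-\eta,\gamma e_t\}$, and induction gives $e_t\le\max\{u-t\eta,\beta\eta\}$. We conclude that $v_R\le v^*+211\beta\eta\le v^*+u/2$. ∎

#### 4.3.2 Analysis of the Trials

The last step of a trial must be very reliable, yet cheap unless it is likely to accept.

**Lemma 4.6.** *For $\zeta\le1/2$ there is a procedure that flips a coin of unknown bias $q$ at most $O(\log(1/\zeta))$ times and has the following properties.*

1. *If $q\ge7/8$, it accepts with probability at least $8/9$.*
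2. *If $q\le1/8$, it accepts with probability at most $\zeta$.*
3. *For every $q$, the expected number of flips is $O(1+\log(1/\zeta)\Pr[\mathrm{accept}])$.*

*Proof.* Phase $i\ge1$ makes $m_i=C5^i$ flips and rejects if the fraction of heads is below $\frac12+2^{-i-2}$. The procedure accepts after passing the first phase with $m_i\ge4\ln(1/\zeta)$. Hoeffding's inequality for that phase gives property 2.

Call phase $i$ *easy* if $q>\frac12+5\cdot2^{-i-4}$, and *hard* if $q<\frac12+3\cdot2^{-i-4}$. For a large constant $C$, an easy phase is failed, and a hard phase is passed, with probability at most $10^{-i}$.

All phases after an easy one are easy. So reaching an easy phase leads to acceptance with probability at least $8/9$, which gives property 1. If phase $i\ge2$ is not easy, then phase $i-1$ is hard. Phase $i$ is therefore reached with probability at most $10^{1-i}+\frac98\Pr[\mathrm{accept}]$. Multiplying by $m_i$ and summing gives property 3. ∎

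The next lemma is deterministic. Call $\mu$ *good* if $\mu\in[b/2,2b]$.

**Lemma 4.7.** *Fix a pair and a good $\mu$. The sums below range over the rounds in which the pair is scanned.*

*(a) If it is scanned in a round $t$ with $x_t\ge3$, then $\sum_{\tau\le t,\ x_\tau\ge1}\phi_{\tau,R}(\mu)\ge1/2$.*

*(b) Suppose $x_t<3$ at all its scans, except possibly the last. Then $\sum_{t:\,x_t\ge-2h}\phi_{t,k_j}(\mu)\le13h\,2^j$ for all $h\ge1$ and $0\le j\le J$.*

*Proof.* The terms of $W_{t,k}$ are $e^{\kappa'(x_\tau-x_t)}$, where $\kappa'=\kappa b/\mu\in[\kappa/2,2\kappa]$. In particular $e^{\kappa'}\ge R$.

(a) Let $\Phi_\tau$ be $e^{2\kappa'}$ plus the sum of $e^{\kappa'x}$ over the scans up to round $\tau$ with score $x\ge1$. The scans with score below $1$ have total weight at most $Re^{\kappa'}\le e^{2\kappa'}$. So at a scan with $x_\tau\ge1$,
$$\ln(1+1/W_{\tau,R})\ge\ln(\Phi_\tau/\Phi_{\tau-1}).$$
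The right sides sum to at least $\ln(e^{3\kappa'}/e^{2\kappa'})\ge\kappa/2$. Now use $\sum\min\{1,a_i\}\ge\min\{1,\sum a_i\}$.

(b) Split the rounds into $2^j$ blocks of length $k_j$. Let $t_1<\dots<t_m$ be the counted rounds in one block, and put $\Psi_i=\sum_{l\le i}e^{\kappa'x_{t_l}}$. The first and last rounds contribute at most $2$ together. For $1<i<m$ we have $\phi_{t_i,k_j}\le\kappa^{-1}\ln(\Psi_i/\Psi_{i-1})$. These terms sum to at most
$$\kappa^{-1}\big(\ln R+\kappa'(3+2h)\big)\le6.5+4h .$$
Each block thus contributes at most $13h$. ∎

Let $\bar\phi_{t,k}$ be the integral of $\phi_{t,k}(\mu)\mathbf 1[\mu\text{ is good}]$ against the law of $\mu$ in Algorithm 2. This law is the same in every round, because $b=b_{\bar v}$ is fixed. We may therefore integrate Lemma 4.7 along any realized path. Part (b) holds for $\bar\phi$ unchanged, and part (a) holds with $1/4$ in place of $1/2$.

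A *miss* is a scan of a pair with $x_t\ge3$ in which all $L$ trials reject.

**Lemma 4.8.** *(a) A miss occurs with probability at most $\delta/8$.*

*(b) Let $c_t$ be the expected cost, given the past, of steps 1 and 2 of one trial of a given pair in round $t$. Summed over that pair's scans up to the first miss, $\sum_tc_t=O(\bar n)$.*

*Proof.* (a) Consider a trial with $x_t\ge1$. With probability $\bar\phi_{t,R}$, the estimate $\mu$ is good and $U\le\phi_{t,R}(\mu)$. Since $\phi_{t,R}\le\phi_{t,k}$ for all $k$, the trial then rejects with probability at most
$$\frac{J+1}R+\sum_{j\ge0}4^{-j-2}+\frac19<\frac12 .$$
So all $L$ trials reject with probability at most $\exp(-L\bar\phi_{t,R}/2)$.

Fix a pair, and let $H_t$ be the sum of $L\bar\phi_{\tau,R}/2$ over its scans with $\tau\le t$ and $x_\tau\ge1$. The process $e^{H_t}\mathbf 1[\text{not yet accepted}]$ is a supermartingale that starts at $1$. Stop it at the first miss of this pair. Its final value is at least $e^{L/8}$ after a miss, by Lemma 4.7(a), and at least $1$ if the pair is never accepted. Optional stopping gives
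$$(e^{L/8}-1)\Pr[\text{the pair is missed}]\le\Pr[\text{the pair is accepted}].$$
At most $SR$ pairs are accepted in any run. Summing over the pairs bounds the probability of a miss by $SR/(e^{L/8}-1)\le\delta/8$.

(b) Changing $W$ by a factor of at most $2$ changes $\phi$ by a factor of at most $2$. Since $\mu\ge\eta$, it suffices to estimate all $g_\tau-g_t$ in the window to within $(\eta\ln2)/\kappa$. By (F1) this costs $O(k_j^2\kappa^3)$. Thus stage $j$ costs
$$O\big(k_j^2\kappa^3+(n/h_j^2+\beta)(j+1)\big).$$

The comparison with $U$ in stage $j$ is passed with probability at most $4\bar\phi_{t,k_j}+2/R$. If $x_t<-2h_j$, let $i\in[j,J]$ be the largest index with $x_t<-2h_i$. Passing stage $j$ then also requires an error in the independent test of stage $i$, which has probability at most $4^{-i-2}$.

Group the rounds by $i$. For $i<J$ they satisfy $x_t\ge-2h_{i+1}$, and for $i=J$ there are at most $R$ of them. By Lemma 4.7(b), the probabilities of passing stage $j$ sum over $t$ to at most
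$$52\cdot2^j\Big(h_j+\sum_{i<J}4^{-i-2}h_{i+1}\Big)+4R\cdot4^{-J-2}+2=O(2^jh_j).$$
Since $h_{j+1}\le16h_j$ and $R\le h_J$, the probabilities of *entering* stage $j$ sum to $O(\min\{R,2^jh_j\})$. Including the cost $O(\beta\kappa)$ of step 1, we obtain
$$\sum_tc_t=O\Big(R\beta\kappa^2+\sum_{j=0}^J\Big[R^2(j+1)^3\kappa^3+\frac n{(j+1)^2}\Big]\Big)=O(\bar n).\qquad∎$$

*Proof of Proposition 4.4.* When a pair is cached, Lemma 4.1 and (1) estimate its gain to within $b/2$ and its tolerance to within $b/100$. By (F1), $O(R\log(N/\delta))$ samples per round keep the additional error below $\eta/4$. Since $R^2\le n$, each cached pair costs $O(n\log(N/\delta))$. All these estimates hold together with probability at least $1-\delta/8$.

On that event, step 1 selects only actions with $x_t>-1$, and it selects one whenever a cached action has $x_t\ge1$. With Lemma 4.5 this proves the claim for the table version, which need not store earlier iterates.

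In the general version there are at most $NRL$ trials. By Lemma 4.6, a pair with $x_t\le-1$ is ever accepted with probability at most $\delta/8$. If this does not happen and there is no miss, all selections are valid and Lemma 4.5 applies.

To bound the cost, stop at the first miss and put $\Lambda=\ln(1/\zeta^*)=O(L+\log A)$. A trial costs at most $O(\bar n\Lambda)$. Its last step is entered only after stage $0$, which costs $\Theta(n)$. So by Lemma 4.6 its conditional expected cost is $O(c_t+n\Lambda\Pr[\text{accept}\mid\text{past}])$.

At most $S\min\{A,R\}$ trials accept. Apply (F2) with $\zeta=\delta/8$, once to the acceptance indicators and once to the normalized costs. With Lemma 4.8(b), the total cost, including the caches, is
$$O\Big(\bar n\big[NL+\Lambda S\min\{A,R\}+\Lambda\log(1/\delta)\big]\Big).$$
We have $\min\{A,R\}\log A=O(A\log R)$, and both $\log R$ and $\log(1/\delta)$ are $O(L)$. So the cost is $O(\bar nL(N+\log(1/\delta)))$. The failure probabilities sum to at most $5\delta/8$.

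The algorithm stores $R+1$ vectors, $SR$ indices and at most $SR$ cached pairs, kept in index order. A trial accumulates $W_{t,k}$ backwards from round $t$ in $O(1)$ further space. ∎

### 4.4 Algorithms that Solve a Surrogate Game

We begin with equal sampling. The proof uses the bracketing idea of [ZC26].

**Proposition 4.9.** *In any frame, $O(Nn\log(N/\delta))$ samples and polynomial time give an accurate output with probability at least $1-\delta$.*

*Proof.* Use the surrogate $\hat Q[v]=r+\gamma\hat Pv$, with $O(n\log(N/\delta))$ samples per row. Lemma 4.1 gives the hypothesis of Lemma 4.3 at the fixed vectors $w^\pm$. It remains to prove it at $\hat v$.

Fix a pair and omit it from the notation. Let $v^y$ be the fixed point obtained when this pair's map is replaced by the constant $y$. It does not depend on the pair's samples. By contraction, $\|v^y-v^{y'}\|\le|y-y'|$. By (2), the functions
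$$\hat f(y)=y-\hat Q[v^y],\qquad f_\pm(y)=y-Q[v^y]\mp b_{v^y}$$
are continuous and increase at rate at least $1-\gamma$. The zero of $\hat f$ is $\hat y=\hat Q[\hat v]$, and $v^{\hat y}=\hat v$.

The zeros $y_\pm$ of $f_\pm$ are independent of the pair's samples. Lemma 4.1 at $v^{y_\pm}$ therefore gives $\hat f(y_-)\le0\le\hat f(y_+)$ with probability at least $1-\delta/(2N)$. Then $y_-\le\hat y\le y_+$, so $f_+(\hat y)\le0\le f_-(\hat y)$. This says that $|\hat Q[\hat v]-Q[\hat v]|\le b_{\hat v}$. A union bound over the pairs completes the proof. ∎

**Proposition 4.10.** *Let $A>(S/\delta)^{20}$. In any frame, with probability at least $1-\delta$, Algorithm 3 gives an accurate output using $O(Nn\log(S/\delta))$ samples and polynomial time. In a wide frame it can instead be implemented in space $O(N)$, at cost $O(N(n+Su^2/\eta^2)\log(S/\delta))$.*

*Proof.* For the analysis, draw all rows of $\hat P$ in advance. These rows, the marks and the samples used by the tests are independent.

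**The first test.** In the first implementation, each pair stores one empirical distribution of $O(n\log(1/\zeta))$ samples and uses it in every round. While a pair is outside $\mathcal C$, the run agrees with the run in which that pair is never screened. The vectors of the latter run are independent of the pair's stored samples, so Lemma 4.1 applies to them.

In the second implementation, each pair stores only an estimate of $g_{\bar v}$ with error below $b_{\bar v}/8$. By (1) this is at most $b_v/4$. Each round adds a fresh estimate of $g_v-g_{\bar v}$ with error at most $\eta/4$, and uses a fresh $\tilde b_v$. By Hoeffding's inequality and Lemma 4.1, this costs $O((u/\eta)^2\log(1/\zeta))$ per pair and round.

In both implementations, given the surrogate, a fixed pair receives an incorrect first test in a fixed round with probability at most $\zeta$.

**The good events.** Call a pair *near* at a vector $w$ if $g_w\ge-5b_w$, and *far* otherwise. Within a round these words refer to $w=v_{\mathcal C}$. Since $\|v-v_{\mathcal C}\|\le\eta/4$, correct tests say no to far pairs, and yes to pairs with $g_{v_{\mathcal C}}\ge-b_{v_{\mathcal C}}$.

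Let $\hat\sigma$ be a set of $S$ pairs, one per state, that maximize $\hat g_{\hat v}$. It is determined by the surrogate. Each of the following events fails with probability at most $\delta/10$.

1. For all pairs and all $v\in\mathcal B$, we have $|\gamma(\hat P-P)v|\le b_v$ and $|\hat b_v-b_v|\le b_v/100$. This follows from the last claim of Lemma 4.1.

2. At most $10S\sqrt A/\delta$ pairs are marked. This is Markov's inequality.

3. For every $\mathcal C$, a state with more than $\Gamma=\sqrt A\,\ln(10S(2A)^S/\delta)$ near actions at $v_{\mathcal C}$ has a marked near action. To see this, fix $\hat P$. Choosing at each state one action, with or without its bonus, defines a clipped contraction. Every $v_{\mathcal C}$ is the fixed point of one of these $(2A)^S$ maps, and this family does not depend on the marks. For each such fixed point and each state, the failure probability is at most $e^{-\Gamma/\sqrt A}$.

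4. All tests of pairs in $\hat\sigma$ are correct. Given the surrogate, this fails with probability at most $2S^2\zeta$.

5. No far pair is added. The last test errs with probability at most $\zeta/A$, so this fails with probability at most $SN\zeta/A=S^2\zeta$.

6. The tests that follow the first test cost $O(Nn\log(1/\zeta))$ in total on far pairs. Indeed, their expected cost per pair and round is at most $\zeta\sum_{j\ge1}2^{1-j}\,O(n\log(2^j/\zeta))=O(\zeta n\log(1/\zeta))$, and Markov's inequality applies.

Assume that all six events hold. By event 1, the hypothesis of Lemma 4.3 is satisfied.

**Each round adds a missing pair of $\hat\sigma$.** Suppose $\hat\sigma\not\subseteq\mathcal C$. We claim that some missing pair of $\hat\sigma$ lies at an unskipped state and has $\hat g_{v_{\mathcal C}}\ge0$.

Suppose not. Whether the clipped operator fixes a given vector at $s$ depends only on whether the largest gain at $s$ is positive, zero or negative. At a skipped state, the largest gain in $\mathcal C$ at $v_{\mathcal C}$ is already positive. At any other state, the missing pair has negative gain. So adding $\hat\sigma$ changes none of these signs, and
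$$v_{\mathcal C}=v_{\mathcal C\cup\hat\sigma}=\hat v$$
by Lemma 4.3. But at $\hat v$ no gain is positive, so no state is skipped, and the missing pairs have gain zero. This is a contradiction.

The pair given by the claim is unmarked, because all marked pairs are in $\mathcal C$. So $g_{v_{\mathcal C}}\ge-b_{v_{\mathcal C}}$ by event 1, and the pair is added by event 4. After $S$ rounds we have $\hat\sigma\subseteq\mathcal C$, and the output is accurate by Lemma 4.3.

**Few pairs are added.** At an unskipped state, every pair in $\mathcal C$ has $\hat g_{v_{\mathcal C}}\le3\eta/2$. A marked near pair would have
$$\hat g_{v_{\mathcal C}}\ge(-5-1+9\cdot0.99)\,b_{v_{\mathcal C}}>2\eta .$$
So such a state has no marked near action, and by event 3 it has at most $\Gamma$ near actions. Over all rounds, near pairs are therefore screened at most $S^2\Gamma$ times. Since $S/\delta<A^{1/20}$, events 2 and 5 give
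$$|\mathcal C|\le S+10S\sqrt A/\delta+S^2\Gamma=O(A^{0.7}).$$

The later tests of near pairs cost $O(S^2\Gamma n\log^2A)=O(An)$. Drawing the rows of $\mathcal C$ costs $O(|\mathcal C|nS\log A)=O(An)$, and storing them takes space $O(|\mathcal C|S)=O(A)$. The $S+1$ solves take time $O(S^2|\mathcal C|\beta\log(u/\eta))=O(Au^2/\eta^2)$. Adding the first tests and the cost in event 6 gives the stated bounds. ∎

### 4.5 Putting Everything Together

Let $E=\lceil\log_2(2\beta/\epsilon)\rceil$. We run epochs $j=E,E-1,\dots,1$, with radius $u_j=\beta2^{j-E}$ and failure probability $\delta_j=\delta/(4j^2)$. Then $u_j\ge2^j\epsilon/4$, $u_1\le\epsilon$ and $\sum_j\delta_j<\delta/2$.

*Proof of Theorem 1.2.* The constant vector $\beta$ certifies every $\pi_{\min}$. Starting from it, apply Proposition 4.4 in each epoch, using the table version if $A\le\beta$. Each output is a valid input for the next epoch. At the end we have a vector $v$ with $v^*\le v^{\pi_{\min}}\le v\le v^*+\epsilon/2$. The symmetric run gives $v^{\pi_{\max}}\ge v^*-\epsilon/2$.

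In epoch $j$ we have $D=O(B+u_j^2)$, so $n=O(4^{-j}B\beta^2\epsilon^{-2}+\beta^2)$. Replacing $\delta$ by $\delta_j$ multiplies the cost by $O(\log^2(j+1))$. As $\ln(1/\delta)\le N$, the total cost is
$$O\Big(N\big[B\beta^2\epsilon^{-2}+E^2\beta^2\log^7(2\beta)\big]\log(SA_0/\delta)\Big).$$
With $\ell=\max\{0,\log(1/\epsilon)\}$, we have $E^2\log^7(2\beta)=O(\ell^4+\log^{14}(2\beta))$ and $\ell^4=O(\epsilon^{-2})$. This gives the claimed bound. ∎

For any $A$ and $\delta$, the same proof shows that the table version satisfies the bound of Theorem 1.2 with $A$ in place of $A_0$.

*Proof of Theorem 1.1.* (a) Start from $\bar v=0$ and use narrow frames with $\eta=u_j/(10^4\beta)$. In epoch $j$, apply Proposition 4.10 if $A>(S/\delta_j)^{20}$, and Proposition 4.9 otherwise. Either choice takes $O(Nn\log(S/\delta_j))$ samples, where $n=O((B+u_j)\beta^2/u_j^2)$.

An accurate output has $\|v-v^*\|\le u_j/2$ and $v^{\pi_{\min}}-v^{\pi_{\max}}\le u_j/2$. Projecting $v$ onto $[0,\beta]^{\mathcal S}$ gives the next $\bar v$. The sample sizes sum to $O(Z)$.

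(b) If $A\le(2S/\delta)^{20}$, use the table version. If $A>(2S/\delta)^{20}$ and $S>\beta^{\alpha/2}$, use Theorem 1.2; its condition on $\delta$ holds because $\delta/2>1/A$. In both cases the logarithmic factor is $O(\log(S/\delta))$.

It remains to treat $A>(2S/\delta)^{20}$ and $S\le\beta^{\alpha/2}$. Put $u=\min\{\beta,\epsilon\sqrt{\log_2(2\beta)}\}$. Run the algorithm of Theorem 1.2 with accuracy $u$ and failure probability $\delta/2$. This gives $\bar v\in[0,\beta]^{\mathcal S}$ with $\|\bar v-v^*\|\le u$. Its cost is within the claimed bound, since $\log(S\beta/\delta)=O(\log(2\beta)\log(S/\delta))$.

Now apply Proposition 4.10, with failure probability $\delta/2$, in the wide frame with $\eta=\epsilon/(10^4\beta)$. Here
$$n=O\big(B\beta^2\epsilon^{-2}+\beta^2\log(2\beta)\big),\qquad Su^2/\eta^2=O(\beta^{2+\alpha}).$$
The output satisfies $v^{\pi_{\min}}-v^{\pi_{\max}}\le1202\beta\eta\le\epsilon$. ∎

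*Proof of Corollary 1.4.* Shift $h$ so that $0\le h\le B_0$, and choose the discount factor with $\beta=2B_0/\epsilon$. The discounted Bellman operator does not increase $\beta\rho+h$ and does not decrease $\beta\rho+h-B_0$. Hence $\|v^*-\beta\rho\|\le B_0$.

Theorem 1.1(a) with accuracy $B_0$ uses the stated number of samples and gives $v:=v^{\pi_{\min}}\le\beta\rho+2B_0$. Every pair consistent with $\pi_{\min}$ then satisfies
$$r+\gamma Pv\le v(s)\le\gamma v(s)+\rho+\epsilon .$$
Taking expectations and summing along any play bounds the average reward by $\rho+\epsilon$. The other player is symmetric. ∎

### 4.6 The Matching Lower Bound

*Proof of Theorem 1.3.* Let $p=8/B_0$, $\theta=6\epsilon/\beta$ and $k=\lfloor S/2\rfloor$. All states belong to the max-player. There are $k$ components, each with a state $x$ of reward $1$ and a state $y$ of reward $0$. From $y$, every action moves to $x$ with probability $p$. From $x$, action $a$ moves to $y$ with probability $p_a$. Otherwise the state does not change. If a state is left over, it has reward $0$ and moves to the first component.

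An action with $p_a=q$ gives $x$ the value
$$V(q)=\beta\,\frac{1-\gamma+\gamma p}{1-\gamma+\gamma p+\gamma q},$$
and the values of $x$ and $y$ differ by at most $1/p$. Since $1-\gamma\le p/8$ and $\gamma\ge15/16$, we have $\beta/(5p)\le-V'(q)\le\beta/p$ for $q\in[p/2,p]$.

Each component independently follows the *null* hypothesis with probability $1/2$. Under it, $p_1=p(1-\theta)$ and all other $p_a$ equal $p$. Otherwise, one uniformly chosen action $a\ge2$ is changed to $p_a=p(1-2\theta)$. For $c\le1/24$, all these games have $\operatorname{sp}(v^*)\le6\epsilon+1/p+1\le B_0$. A wrong action loses at least $1.2\epsilon$, so an $\epsilon$-optimal strategy identifies the hypothesis of every component.

Suppose $T$ samples suffice, and stop the algorithm after $T$ samples. Given its transcript, the components remain independent. Let $e_i$ be the posterior probability that the answer for component $i$ is wrong. Then
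$$\delta\ge\mathbb E\Big[1-\prod_i(1-e_i)\Big]\ge\tfrac12\,\mathbb E\min\Big\{1,\sum_ie_i\Big\}.$$
So $\sum_ie_i\le20\delta$ with probability at least $0.9$. For a uniformly random $i$, we get $e_i\le200\delta/k$ with probability at least $0.8$.

Condition on component $i$ being null. With probability at least $1/2$, the answer for it is "null" and $e_i\le200\delta/k$. In that case the posterior odds $Y$ against the null are at most $400\delta/k$. These odds equal the average of the $A-1$ likelihood ratios, so $\mathbb EY=1$ and $\mathbb E\max\{0,\ln Y\}\le1$. Therefore
$$\mathbb E[-\ln Y]\ge\tfrac12\ln\frac k{400\delta}-1 .$$

Under the same conditioning, component $i$ receives at most $2T/k$ samples in expectation. A sample of action $a$ affects only the likelihood ratio of alternative $a$, and contributes divergence $O(p\theta^2)$ to it. By concavity of the logarithm and the chain rule,
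$$\mathbb E[-\ln Y]=O\Big(\frac{p\theta^2\,T}{k(A-1)}\Big).$$
For a small enough $c$, the two bounds give $T=\Omega(SAB_0\beta^2\epsilon^{-2}\log(S/\delta))$. ∎
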